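\documentclass[aps,pra,10pt,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Quantum Estimation of the Pearson Divergence with Telescoping Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Pearson divergence is a basic measure of the discrepancy between two probability distributions. Leadbeater, Sharrock, Coyle and Benedetti stated that, for distributions on $[n]$ with $q_i/p_i\le g$, a quantum computer can estimate it to additive error $\varepsilon$ with $\widetilde O(\sqrt n\,g/\varepsilon^2)$ queries to $q$ and $\widetilde O(\sqrt n\,g^2/\varepsilon^2)$ queries to $p$. We give a short proof of this theorem. We estimate $q_i$ and $1/p_i$ by weighted sums of independent coin tosses made with Grover iterations. The double-angle formula makes the expectations of these sums telescope, and also bounds their variances. Generic quantum mean estimation, which the original proof also uses, then completes the argument. The proof avoids a gap in the original query count and yields the stronger bounds $O(\sqrt{n\log n}\,g/\varepsilon)$ and $O(\sqrt{n\log n}\,g^2/\varepsilon^{3/2})$.
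\end{abstract}

\maketitle

\section{Introduction}

Many tasks in statistics and machine learning, including the training of generative models, require one to measure how far apart two probability distributions are. A quantum computer with coherent access to the distributions can often do so with fewer queries than a classical one. This is known for the total variation distance~\cite{BHH,Montanaro} and the Kullback-Leibler divergence~\cite{LiWu}. Leadbeater, Sharrock, Coyle and Benedetti~\cite[Theorem 5]{LSCB} added the Pearson divergence to the list.

These algorithms share a design. A subroutine samples a label $i$, applies amplitude estimation~\cite{BHMT} to $p_i$ and $q_i$, and evaluates a function of the two estimates. An outer routine estimates the mean of the result. Most of the analysis concerns the subroutine, because amplitude estimation is biased and heavy-tailed, while the function is singular at zero. Ref.~\cite{LSCB} reduces this analysis to error bounds of Li and Wu~\cite{LiWu}, which are proved by grouping the probabilities into dyadic classes and summing over the output distribution of amplitude estimation.

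In this paper, we keep the design and choose a subroutine whose expectation can be computed exactly. It multiplies an estimate of $q_i$ by a direct estimate of $1/p_i$, so it never divides by a random quantity. Both estimates are sums of independent terms, and a single trigonometric identity controls their first two moments. The subroutine needs no phase estimation, tail bound or case analysis. The only theorem we import is quantum mean estimation.

Several earlier works are related to this construction. Unbiased or nearly unbiased amplitude estimators appear in~\cite{vACGN,RallFuller,CH,AGK}, where they are built from refined phase estimation or quantum signal processing. The closest to our estimator of $q_i$ is that of Cornelissen and Hamoudi~\cite{CH}, whose variance is also small when the probability is small. Grover circuits of geometrically increasing depth are used for estimation in~\cite{Suzuki}, and sampling the terms of a telescoping sum independently is the idea of multilevel Monte Carlo~\cite{Giles}. Variable-time and multi-level methods based on singular value transformation give strong bounds for functionals of a single distribution~\cite{WZL,CGLWW}. We are not aware of a later proof of the theorem of~\cite{LSCB}.

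Section~\ref{sec:background} describes the problem and the tools. Section~\ref{sec:estimation} presents the algorithm and its query complexity, and Section~\ref{sec:discussion} compares the result with the original one. The complete proof is in Appendix~\ref{app:proof}.

\section{Background}
\label{sec:background}

\subsection{The Pearson Divergence in the Oracle Model}

Let $p$ and $q$ be distributions on $[n]$, with $n\ge2$. As in~\cite{LSCB}, we are given a number $g=g(n)$ such that $q_i\le g\,p_i$ for every $i$. Summing over $i$ shows that $g\ge1$. The forward Pearson divergence is
\begin{equation}
\chi^2(p\|q)=\sum_i\frac{(p_i-q_i)^2}{p_i}=\sum_i\frac{q_i^2}{p_i}-1,
\label{eq:chi}
\end{equation}
where labels with $p_i=0$ are omitted. Ref.~\cite{LSCB} also uses one half of this quantity, and an estimate of~\eqref{eq:chi} serves for either normalisation. Since $0\le\chi^2(p\|q)\le g-1$, no queries are needed when the permitted error $\varepsilon$ exceeds $g$.

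An oracle for $p$ is a function $O_p:[S]\to[n]$ whose value at a uniformly random point has distribution $p$. It is accessed through a unitary satisfying $\hat O_p|s\rangle|0\rangle=|s\rangle|O_p(s)\rangle$. A query is one use of this unitary or its inverse, possibly controlled. Access to $q$ is defined in the same way. The notation $\widetilde O$ suppresses polynomial factors in $\log n$ and $\log(1/\varepsilon)$.

\subsection{Quantum Mean Estimation}

The outer routine is the following general result.

\begin{theorem}[Theorem 1.1, Kothari and O'Donnell~\cite{KO}]
\label{thm:mean}
Let $\mathcal A$ be a unitary circuit whose measured output determines a real random variable $Z$. For every integer $m\ge1$, there is a quantum algorithm which uses controlled $\mathcal A$ and $\mathcal A^{-1}$ a total of $O(m)$ times and, with probability at least $2/3$, returns a number $\tilde\mu$ satisfying $|\tilde\mu-\E[Z]|\le\sqrt{\Var[Z]}/m$.
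\end{theorem}

Montanaro's earlier version~\cite{Montanaro}, which is the one used in~\cite{LSCB}, can be substituted throughout at the cost of logarithmic factors. We use Theorem~\ref{thm:mean} so that no factor of $\log g$ appears.

\subsection{Grover Coins}
\label{ssec:coins}

Fix one of the two oracles and a label $i$. Write the probability of $i$ as $a=\sin^2\theta$, with $0\le\theta\le\pi/2$. Let $|u\rangle$ be the uniform superposition over $[S]$. Let $R_i$ flip the sign of $|s\rangle$ when the oracle maps $s$ to $i$; this takes two queries. The Grover iterate $G=(2|u\rangle\langle u|-I)R_i$ rotates $|u\rangle$ through the angle $2\theta$ in a fixed plane~\cite{BHMT}, so that $\langle u|G^t|u\rangle=\cos(2t\theta)$.

For every $k\ge0$, we can therefore use $2^k$ queries to toss a coin $B_k\in\{0,1\}$ with
\begin{equation}
\E[B_k]=b_k:=\sin^2(2^k\theta).
\end{equation}
For $k=0$, we draw one sample and report $1$ if it equals $i$. For $k\ge1$, we prepare $G^{2^{k-1}}|u\rangle$, measure whether the state is $|u\rangle$, and report $1$ if it is not (cf.~\cite{Uno}).

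\section{Estimation of the Pearson Divergence}
\label{sec:estimation}

From independent tosses of $B_0,\dots,B_{k-1}$, we form a second coin $C_k=\prod_{j<k}(1-B_j)$. It costs fewer than $2^k$ queries, and its mean is
\begin{equation}
\E[C_k]=c_k:=\prod_{j<k}(1-b_j),\qquad c_0=1.
\end{equation}
The double-angle formula gives $b_{k+1}=4b_k(1-b_k)$, and $b_0=a$. Hence
\begin{equation}
b_k=4^k a\,c_k,\qquad b_kc_k=c_k-c_{k+1}.
\label{eq:key}
\end{equation}
The first relation follows by induction, and is the square of the classical Vi\`ete-Euler product formula. The second restates the definition of $c_{k+1}$.

We estimate $a$ and $1/a$, respectively, by
\begin{align}
X&=\sum_{k=0}^{K-1}4^{-k}B_kB_k'+4^{-K}B_K,
\label{eq:X}\\
Y&=\sum_{k=0}^{L-1}4^{k}\,C_kC_k'\,\bigl(C_k''+C_{k+1}'''\bigr).
\label{eq:Y}
\end{align}
Primes denote further copies of a coin. Every coin in these formulas is generated afresh, so all of them are independent. Summing the geometric costs, $X$ takes fewer than $3\cdot2^K$ queries and $Y$ takes fewer than $5\cdot 2^L$.

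The terms are chosen so that their means telescope. By~\eqref{eq:key}, the $k$th summand in~\eqref{eq:X} has mean $a(c_k-c_{k+1})$, and the $k$th summand in~\eqref{eq:Y} has mean $(c_k^2-c_{k+1}^2)/a$. In the first case, this is the classical expansion $\sin^2\theta=\sum_{k\ge0}4^{-k}\sin^4(2^k\theta)$. Since $1+\chi^2(p\|q)$ is the mean of $q_i\cdot(1/p_i)$ when $i$ is drawn from $q$, we arrive at Algorithm~\ref{alg:pearson}.

\begin{algorithm}
\SetKwInput{KwSet}{Set}
\KwSet{$K=\lceil\log_4 n\rceil$, \ $L=\lceil\log_4(2ng^2/\varepsilon)\rceil$, \ $\sigma=g\sqrt{5(K+2)}$, \ $m=\lceil2\sigma/\varepsilon\rceil$.}
\KwSet{$\mathcal A$ to be the subroutine below.}
\Begin{
Draw a label $i$ from $q$\;
Generate $X$ by Equation~\eqref{eq:X}, using the label $i$ and the oracle for $q$\;
Generate $Y$ by Equation~\eqref{eq:Y}, using the label $i$ and the oracle for $p$\;
Output $Z=XY$\;
}
Apply Theorem~\ref{thm:mean} to $\mathcal A$ with parameter $m$, and return $\tilde\mu-1$.
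\caption{Estimation of $\chi^2(p\|q)$ from Grover coins.}
\label{alg:pearson}
\end{algorithm}

The subroutine $\mathcal A$ makes a fixed sequence of queries and uses $i$ only in comparisons. Deferring its measurements thus turns it into a unitary circuit with the same query count, as Theorem~\ref{thm:mean} requires. The following theorem, proved in Appendix~\ref{app:proof}, describes the performance of the algorithm.

\begin{theorem}
\label{thm:main}
Let $p,q$ be distributions on $[n]$ with $q_i\le g\,p_i$ for all $i$, and let $0<\varepsilon\le g$. With probability at least $2/3$, Algorithm~\ref{alg:pearson} returns $\chi^2(p\|q)$ to within additive error $\varepsilon$. It makes $O(\sqrt{n\log n}\,g/\varepsilon)$ queries to $q$ and $O(\sqrt{n\log n}\,g^2/\varepsilon^{3/2})$ queries to $p$.
\end{theorem}

The implied constants are absolute. In the usual range $0<\varepsilon\le O(1)$, the two bounds are at most $\widetilde O(\sqrt n\,g/\varepsilon^2)$ and $\widetilde O(\sqrt n\,g^2/\varepsilon^2)$ for every function $g(n)$. This is Theorem 5 of~\cite{LSCB}.

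That range is explicit in~\cite[Theorem 1.1]{LiWu}, and it has to be understood in~\cite{LSCB} too, because the bound stated there fails if $\varepsilon$ may grow freely. To see this, take $t$ even, $n=t^2$, $g=2t$ and $\varepsilon=t/5$. Let $p$ be uniform, and let $q$ be the distribution of the values of a function $[t]\to[n]$ which is either one-to-one or two-to-one. Then $1+\chi^2(p\|q)$ equals $t$ or $2t$, so an $\varepsilon$-estimate distinguishes the two cases. By the collision lower bound~\cite{AS}, this takes $\Omega(t^{1/3})$ queries to $q$, whereas $\sqrt n\,g/\varepsilon^2=50$.

\section{Discussion}
\label{sec:discussion}

The proof in~\cite{LSCB} has three ingredients: a version of amplitude estimation modified to avoid the output zero, the bounds of~\cite{LiWu} on its expected logarithmic error, and quantum mean estimation. We have replaced the first two by Equation~\eqref{eq:key}.

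The replacement also removes two difficulties in the original argument. First, that argument applies the bound $g$ to a ratio of estimates $\tilde q_i/\tilde p_i$, although it is promised only for $q_i/p_i$. Second, it bounds the variance by $O(g^2)$ but counts $\widetilde O(1/\varepsilon)$ runs of the subroutine. With this variance bound, mean estimation calls for order $g/\varepsilon$ runs, which multiplies both query bounds by $g$. Algorithm~\ref{alg:pearson} can afford these runs because its subroutine is cheaper. In particular, $X$ has no bias, so $O(\sqrt n)$ queries to $q$ per run suffice for all $g$ and $\varepsilon$.

The other important property of $X$ is that its second moment vanishes with $q_i$. Sampling $i$ from $q$ supplies a further factor of $q_i$. As a result, the possibly large quantity $1/p_i^2$ enters the analysis only through $(q_i/p_i)^2\le g^2$, and small probabilities need no separate treatment.

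We do not claim that the bounds in Theorem~\ref{thm:main} are optimal. The subroutine spends the same number of queries to $p$ on every label, and variable-time methods~\cite{WZL,CGLWW} may reduce this cost.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

We recall the statement before proving it.

\begin{restated}
Let $p,q$ be distributions on $[n]$ with $q_i\le g\,p_i$ for all $i$, and let $0<\varepsilon\le g$. With probability at least $2/3$, Algorithm~\ref{alg:pearson} returns $\chi^2(p\|q)$ to within additive error $\varepsilon$. It makes $O(\sqrt{n\log n}\,g/\varepsilon)$ queries to $q$ and $O(\sqrt{n\log n}\,g^2/\varepsilon^{3/2})$ queries to $p$.
\end{restated}

\begin{proof}
We bound the bias of $Z$, then its variance, and then count the queries. Sums over $i$ run over the labels with $q_i>0$, for which $p_i>0$ as well. Conditional on $i$, the variables $X$ and $Y$ are independent, with $a=q_i$ for $X$ and $a=p_i$ for $Y$.

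\emph{Bias.} For a fixed $a\in(0,1]$, Equation~\eqref{eq:key} gives $4^{-k}b_k^2=a(c_k-c_{k+1})$ and $4^kc_k^2=(c_k-c_{k+1})/a$. Therefore
\begin{align}
\E[X]&=\sum_{k<K}4^{-k}b_k^2+4^{-K}b_K=a\sum_{k<K}(c_k-c_{k+1})+a\,c_K=a,
\label{eq:EX}\\
\E[Y]&=\sum_{k<L}4^kc_k^2\,(c_k+c_{k+1})=\frac1a\sum_{k<L}(c_k^2-c_{k+1}^2)=\frac{1-c_L^2}{a}.
\label{eq:EY}
\end{align}
Since $c_L^2\le c_L=b_L/(4^La)\le1/(4^La)$, we have $0\le1/a-\E[Y]\le4^{-L}/a^2$. Averaging over $i$, and using the choice of $L$, we obtain
\begin{equation}
0\le 1+\chi^2(p\|q)-\E[Z]=\sum_iq_i^2\Bigl(\frac1{p_i}-\E[Y\mid i]\Bigr)\le4^{-L}\sum_i\frac{q_i^2}{p_i^2}\le\frac{ng^2}{4^L}\le\frac\varepsilon2.
\label{eq:bias}
\end{equation}

\emph{Variance.} Again fix $a$. The variance of a sum of independent terms is at most the sum of their second moments. For $X$, the bound $4^{-k}b_k=a\,c_k\le a$ gives
\begin{equation}
\Var[X]\le\sum_{k<K}16^{-k}b_k^2+16^{-K}b_K\le Ka^2+4^{-K}a.
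\end{equation}
The $k$th summand of $Y$ lies in $[0,2\cdot4^k]$ and has mean at most $2\cdot4^kc_k^3$, so its second moment is at most $4\cdot16^kc_k^3$. Using~\eqref{eq:key} and $b_k\le1$,
\begin{equation}
\Var[Y]\le4\sum_{k<L}16^kc_k^3=\frac4{a^2}\sum_{k<L}b_k^2c_k\le\frac4{a^2}\sum_{k<L}(c_k-c_{k+1})\le\frac4{a^2}.
\end{equation}
Adding the squares of the means~\eqref{eq:EX} and~\eqref{eq:EY}, we find $\E[X^2]\le(K+1)a^2+4^{-K}a$ and $\E[Y^2]\le5/a^2$. Averaging over $i$, and using $4^K\ge n$, we obtain
\begin{equation}
\Var[Z]\le\sum_iq_i\,\E[X^2\mid i]\,\E[Y^2\mid i]\le5\sum_i\frac{q_i^2}{p_i^2}\Bigl((K+1)q_i+4^{-K}\Bigr)\le5g^2(K+2)=\sigma^2.
\end{equation}
By Theorem~\ref{thm:mean}, $|\tilde\mu-\E[Z]|\le\sigma/m\le\varepsilon/2$ with probability at least $2/3$. In that event, Equation~\eqref{eq:bias} shows that $\tilde\mu-1$ is within $\varepsilon$ of $\chi^2(p\|q)$.

\emph{Queries.} The algorithm runs $\mathcal A$ or its inverse $O(m)=O(g\sqrt{\log n}/\varepsilon)$ times. Each run makes $O(2^K)=O(\sqrt n)$ queries to $q$ and $O(2^L)=O(g\sqrt{n/\varepsilon})$ queries to $p$. Multiplying gives the stated bounds.
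\end{proof}

\end{document}
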